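# The Minimax Rate for Continuous-time Nonlinear Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a differential equation that is linear in its parameter can be identified from $n$ noisy samples of one trajectory, taken with step $h$. For features of Hölder smoothness $s>1$, we construct an estimator with error $O_p\big(n^{-1/2}+(\sqrt h/\log(1/h))^s\big)$ on every horizon $nh\ge1$. It requires only two moments of the noise, and neither the noise covariance nor an initial guess. In state dimension at least two and with at least three features, a lower bound matches this rate up to constants whenever $n$ is polynomial in $1/h$. In these dimensions the rate $n^{-1/2}$ is uniformly attainable if and only if $n=O(h^{-s}\log^{2s}(1/h))$.

*Key words:* system identification, bias correction, minimax estimation

## 1 Introduction

A long record of a dynamic system ought to determine its parameters better than a short one. When the system is nonlinear and the measurements are noisy, the value of a longer record depends on how fast it is sampled.

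Kuang and Lin [1] posed this problem for nonlinear autoregressions of order $m$, in the joint limit $(n,h)\to(\infty,0)$. They assume three bounded derivatives of the features and $p$ bounded derivatives of the trajectory. With smoothing windows of duration $h^a$, where $0<a<1/(2m+1)$, their bias-corrected (BC) and instrumental variables (IV) estimators have error

$$
O_p\Big(n^{-1/2}h^{-ma}+h^{(p-m)a}+h^{\frac32(1-(2m+1)a)}\Big).\tag{1}
$$

The first term exceeds $n^{-1/2}$ by a power of $1/h$. The other two form an error floor that does not decrease with $n$. The sequel [2] has losses of both kinds. Estimators with rate $n^{-1/2}$ are known on a fixed horizon [3–5], but those results are not uniform in the horizon.

We remove the loss in the first term and identify the optimal floor. For the smoothness $s=3$ of [1], our error is

$$
O_p\big(n^{-1/2}+h^{3/2}\log^{-3}(1/h)\big),
$$

for every order $m$. Table 1 compares the guarantees. Appendix A discusses earlier work and the origins of the techniques.

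| Method | Horizon | Fluctuation | Floor |
|---|---|---|---|
| Multilinear correction (MC), Thm. 14 | any | $n^{-1/2}$ | $h^{s/2}$ |
| Polynomial correction (PC), Thm. 16 | any | $n^{-1/2}$ | $(\sqrt h/\log(1/h))^s$ |
| Lower bound, Thm. 17 | any | $n^{-1/2}$ | $(\sqrt h/\log n)^s$ |
| BC and IV [1], $s=3$ | any | $n^{-1/2}h^{-ma}$ | at best $h^{3(p-m)/(2p+4m+3)}$ |
| IV [2], Lipschitz features, $m=1$ | any | $n^{-1/2}h^{-p/(2p+1)}$ | $h^{(p-1)/(2p+1)}$ |
| Two-step methods [3–5], $m=1$ | fixed | $n^{-1/2}$ | n/a |

*Table 1. Error rates. Remark 5 compares our hypotheses with those of [1].*

## 2 Notation

We write $|\cdot|$ for Euclidean and Frobenius norms, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|$ for operator norms. Fix $s>1$ and set

$$
k=\lceil s\rceil-1,\qquad \omega=\min(1,s-1),\qquad \zeta=\omega/16,\qquad \ell=\log(1/h).
$$

The $C^s$ norm bounds the derivatives of orders $0,\dots,k$ and the $(s-k)$-Hölder constant of the $k$th derivative.

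Constants depend only on $s,m$, the dimensions, and the numbers $K,\kappa$ below. Estimators may use these quantities. The statement $X=O_p(b)$ is uniform: for each $\varepsilon>0$ there are $M,h_0$ such that $\mathbb P(|X|>Mb)\le\varepsilon$ for all $h\le h_0$, all $n\ge1/h$, and all admissible systems. Throughout, $h$ is sufficiently small. The inverse of a singular Gram matrix is taken to be zero.

## 3 Problem statement

Let $T=nh\ge1$. The output $x:[0,T]\to\mathbb R^{\mathsf d_x}$ has state $\xi=(x,\dot x,\dots,x^{(m-1)})\in\mathbb R^{\mathsf d}$, where $\mathsf d=m\mathsf d_x$. The model and the data are

$$
x^{(m)}(t)=\theta_0^\top\phi(\xi(t),t),\qquad z_i=x(ih)+\epsilon_i,\quad i=1,\dots,n.\tag{2}
$$

The function $\phi$, with values in $\mathbb R^{\mathsf d_\phi}$, is known. The matrix $\theta_0$ and the initial state are unknown. The $\epsilon_i$ are independent with mean zero. Their laws are unknown and may vary with $i$.

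**Assumption 1 (Regularity of $\phi$).** For all $t,t'\in[0,T]$ and all $\xi$,
$$\|\phi(\cdot,t)\|_{C^s(\mathbb R^{\mathsf d})}\le K,\qquad |\phi(\xi,t)-\phi(\xi,t')|\le K|t-t'|.$$

**Assumption 2 (Boundedness).** We have $\theta_0\in\Theta=\{|\theta|\le K\}$, $\xi(t)\in\mathcal X=[-K,K]^{\mathsf d}$, and $\mathbb E|\epsilon_i|^2\le K^2$.

**Assumption 3 (Persistency of excitation).**
$$\frac1T\int_0^T\phi(\xi(t),t)\phi(\xi(t),t)^\top dt\succeq\kappa I.$$

Unbounded features, such as polynomials, are covered by cutting them off smoothly outside $\mathcal X$.

**Problem 4.** Find the best error rate, as a function of $(n,h)$, that holds uniformly under Assumptions 1–3.

**Remark 5.** We drop three requirements of [1]: fourth moments, a known noise covariance, and higher time derivatives of $x$. We use known bounds $K,\kappa$, evaluate $\phi$ between sampling times, and add a Lipschitz condition in $t$. That condition is vacuous for autonomous systems.

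Some time regularity of $\phi$ is necessary for the rate $n^{-1/2}$. Take $T=1$, $\phi=\cos\Omega t$ with $\Omega=n^{1/(2p)}$, and $\theta_0\in\{0,\Omega^{m-p}\}$. Both solutions $x=\theta_0\Omega^{-m}\cos(\Omega t-m\pi/2)$ have $p$ bounded derivatives, and their sample vectors are within distance $1$. Under standard Gaussian noise, an error of order $n^{-(p-m)/(2p)}$ is therefore unavoidable.

## 4 Solution idea

### 4.1 Regression specification

The factor $h^{-ma}$ in (1) comes from shrinking the window to control the differentiation error. We keep the window duration fixed and compute that error from the model. This gives an exact regression on each window, in which the window's initial state is a nuisance parameter.

One window determines its initial state to accuracy $\sqrt h$. The nonlinear effect of this error does not average out across windows, so it must be corrected.

### 4.2 Estimating $\theta$: three passes

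Least squares gives a rough estimate (§6). A fixed number of Gauss–Newton steps then cancel the effect of the state error through order $k$, which leaves a bias $h^{s/2}$ (§7).

The last pass (§8) uses the dynamics to pool about $\ell$ neighboring windows. For most windows this yields about $\ell$ independent state estimates, each of accuracy $\sqrt h$. Their products estimate a polynomial approximation of degree about $\ell$ to the remaining bias. This reduces the bias by the factor $\ell^{-s}$.

No pass involves nonconvex optimization. Unlike the estimators of [1], ours integrate the model and its variational equations over short intervals. We treat these integrations as exact.

### 4.3 Contributions

Theorems 16 and 17 solve Problem 4 on polynomial horizons, for $\mathsf d\ge2$ and $\mathsf d_\phi\ge3$.

The lower bound has to overcome the fact that (2) has only finitely many unknowns, however long the record. We construct a $C^s$ system that releases a new digit of its initial condition at regular intervals, at an amplitude hidden by the noise. The parity of these digits exactly offsets a change in $\theta_0$.

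## 5 Statistical primitives

The statements in this section are proved in Appendix B.

**Definition 6.** For $\tau\le1$, let $J=\lfloor T/\tau\rfloor$ and $t_j=j\tau$. *Window* $j$ is $(t_j,t_j+\tau]$, for $0\le j<J$. Write $\xi_j=\xi(t_j)$ and $\phi_j=\phi(\xi_j,t_j)$.

A *cell* $S$ consists of all sampling times in one window whose indices lie in a given residue class. Fit a polynomial of degree $m$ to the data in $S$ by least squares. Let $\hat\xi_S$ collect its derivatives of orders $0,\dots,m-1$ at $t_j$, and let $\hat y_S$ be its $m$th derivative.

Let $\mu_S(\xi,\theta)$ and $g_S(\xi,\theta)$ be the same two statistics, computed from the noiseless solution that has parameter $\theta$ and state $\xi$ at time $t_j$.

We divide the indices into residue classes modulo a sufficiently large constant $Q$, and call these classes *folds*. Each stage below uses new folds, so its noise is independent of all earlier stages. The total number of folds used is a constant.

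**Fact 7 (Flow).** Let $\Xi(t;\xi,\theta)$ be the state at time $t\ge t_0$ of the solution started from $\xi$ at $t_0$. On $\mathbb R^{\mathsf d}\times\Theta$, its derivatives in $(\xi,\theta)$ of orders $1,\dots,k$ are bounded by $Ce^{C(t-t_0)}$. So is the $(s-k)$-Hölder constant of the $k$th derivative. Also, $\|\partial_\theta\Xi\|\le C(t-t_0)$ when $t-t_0\le1$.

**Lemma 8 (Window maps).** If $|S|$ exceeds a constant, the following hold with $C$ independent of $\tau$.

(a) The means of $\hat\xi_S$ and $\hat y_S$ are $\mu_S(\xi_j,\theta_0)$ and $g_S(\xi_j,\theta_0)$. Their variances are at most $C\tau^{-2m}/|S|$.

(b) On $\mathbb R^{\mathsf d}\times\Theta$, we have $\|\mu_S-\xi\|_{C^s}\le C\tau$ and $\|g_S\|_{C^s}\le C$.

(c) On $\mathcal X\times\Theta$, for every parameter increment $e$,
$$|g_S-\theta^\top\phi(\xi,t_j)|\le C\tau,\qquad |(\partial_\theta g_S)e-e^\top\phi(\xi,t_j)|\le C\tau|e|.$$

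Given estimates $\bar\theta\in\Theta$ and $\bar\xi_j\in\mathcal X$, we always write
$$e=\theta_0-\bar\theta,\qquad u_j=\xi_j-\bar\xi_j.$$
For one cell $S$ in each window and a set $\mathcal G$ of windows, define

$$
H_j=\big[\partial_\theta g_S-\partial_\xi g_S(\partial_\xi\mu_S)^{-1}\partial_\theta\mu_S\big](\bar\xi_j,\bar\theta),\qquad \Gamma=\frac1J\sum_{j\in\mathcal G}H_j^*H_j.\tag{3}
$$

Here $H_j$ is a linear map on parameter increments, and $H_j^*$ is its adjoint.

**Lemma 9 (Excitation).** There are constants $\tau_*,\nu>0$ such that, for $\tau\le\tau_*$,
$$\|\partial_\xi\mu_S-I\|\le\tfrac12,\qquad \|H_j\|\le C,\qquad \frac1J\sum_j\phi_j\phi_j^\top\succeq\frac\kappa2I.$$
If moreover $|\mathcal G|\ge(1-2\nu)J$, then
$$\Gamma\succeq\Big(\frac\kappa2-\frac CJ\sum_{j\in\mathcal G}|u_j|\Big)I.$$

Except in §6, we take $\tau=\tau_*$. The statistics of a cell of a fold then have variance $O(h)$.

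Given $\bar\theta$, the *state pilot* uses $2q+1$ new folds, where $q=\lceil s/\zeta\rceil$. For each of their cells $S$ in window $j$, start at $\hat\xi_S$ and apply
$$\xi\longmapsto\xi+\hat\xi_S-\mu_S(\xi,\bar\theta)$$
exactly $\lceil\log_2(1/h)\rceil$ times. Let $\bar\xi_j$ be the coordinatewise median of the $2q+1$ results, clipped to $\mathcal X$.

**Lemma 10 (State pilot).** Conditionally on $\bar\theta$, for $v\ge1$,
$$\mathbb P\big(|u_j|>C(|e|+v\sqrt h)\big)\le Cv^{-2q-2}.$$
In particular, $\mathbb E|u_j|^r\le C(|e|+\sqrt h)^r$ for $0<r\le s$.

**Fact 11 (Polynomial approximation).** Let $\|f\|_{C^s([-1,1]^{\mathsf d})}\le1$ and $D\ge1$. There is a polynomial $P$ of total degree at most $D$, depending linearly on $f$, with $|f-P|\le CD^{-s}$ on the cube. The absolute values of its monomial coefficients sum to at most $C4^D$.

## 6 Least squares

The first pass is a version of the least squares estimator of [1]. Use one fold, with $\tau=h^\alpha$ and $\alpha=1/(2m+3)$. Let $\hat\xi_j,\hat y_j$ be the statistics of window $j$, and let $\hat\phi_j=\phi(\hat\xi_j,t_j)$. Define

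$$
\hat\theta_{\rm LS}=\operatorname{proj}_\Theta\Big[\Big(\sum_j\hat\phi_j\hat\phi_j^\top\Big)^{-1}\sum_j\hat\phi_j\hat y_j^\top\Big].
$$

**Theorem 12 (LS rate).** $\hat\theta_{\rm LS}=\theta_0+O_p(h^\alpha)$.

**Proof.** By Lemma 8,
$$\mathbb E|\hat\xi_j-\xi_j|^2+\mathbb E|\hat y_j-\theta_0^\top\phi_j|^2\le C(\tau^2+h\tau^{-2m-1})\le Ch^{2\alpha}.$$
Since $\phi$ is bounded and Lipschitz, both
$$\frac1J\sum_j(\hat\phi_j\hat\phi_j^\top-\phi_j\phi_j^\top)\quad\text{and}\quad\frac1J\sum_j\hat\phi_j(\hat y_j-\theta_0^\top\hat\phi_j)^\top$$
are $O_p(h^\alpha)$. Lemma 9 then bounds the inverse Gram matrix. Projection onto $\Theta$ does not increase the error. ∎

## 7 Multilinear bias correction

Let $\bar\theta$ and the $\bar\xi_j$ be computed from earlier folds, which generate the $\sigma$-field $\mathcal F$. Take $k$ new folds, with cells $S_1,\dots,S_k$ in window $j$. Suppressing $j$, put

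$$
\Delta_r=\hat\xi_{S_r}-\mu_{S_r}(\bar\xi,\bar\theta),\qquad A_r=\partial_\xi\mu_{S_r}(\bar\xi,\bar\theta),
$$
$$
d_r(u,e)=\mu_{S_r}(\bar\xi+u,\bar\theta+e)-\mu_{S_r}(\bar\xi,\bar\theta).
$$

Given $\mathcal F$, the $\Delta_r$ are independent with means $d_r(u_j,e)$. These means are different nonlinear functions of $u_j$, so we build the correction recursively. Start from $R_0(u)=g_{S_1}(\bar\xi+u,\bar\theta)-g_{S_1}(\bar\xi,\bar\theta)$. For $l=1,\dots,k$, set

$$
\begin{aligned}
\mathcal B_l[v_1,\dots,v_l]&=\frac1{l!}\,\partial^lR_{l-1}(0)[A_1^{-1}v_1,\dots,A_l^{-1}v_l],\\
R_l(u)&=R_{l-1}(u)-\mathcal B_l[d_1(u,0),\dots,d_l(u,0)].
\end{aligned}
$$

Write $\mathcal R_j$ for the last remainder $R_k$. It is a known function given $\mathcal F$. The corrected residual is

$$
\hat r_j=\hat y_{S_1}-g_{S_1}(\bar\xi_j,\bar\theta)-\sum_{l=1}^k\mathcal B_l[\Delta_1,\dots,\Delta_l].
$$

Define $H_j$ by (3) with $S=S_1$.

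**Lemma 13 (Corrected residual).** The derivatives of $\mathcal R_j$ of orders $0,\dots,k$ vanish at $0$, and $\|\mathcal R_j\|_{C^s(2\mathcal X)}\le C$. Given $\mathcal F$, the $\hat r_j$ are independent, have variance at most $Ch$, and satisfy

$$
\mathbb E[\hat r_j\mid\mathcal F]=H_je+\mathcal R_j(u_j)+O\big(|e|(|u_j|+|e|)^\omega\big).\tag{4}
$$

**Proof.** We have $\|A_r^{-1}\|\le2$. By Lemma 8(b) and induction, each $\mathcal B_l$ is bounded and each $R_l$ has bounded $C^s$ norm on $2\mathcal X$.

Suppose the derivatives of $R_{l-1}$ vanish at $0$ through order $l-1$, as they do for $l=1$. Then
$$R_{l-1}(u)=\frac1{l!}\partial^lR_{l-1}(0)[u,\dots,u]+o(|u|^l).$$
Since $A_r^{-1}d_r(u,0)=u+o(|u|)$, it follows that $R_l(u)=o(|u|^l)$. This proves the first assertion.

By independence and multilinearity, the conditional mean of $\hat r_j$ is $F(u_j,e)$, where
$$F(u,e)=g_{S_1}(\bar\xi+u,\bar\theta+e)-g_{S_1}(\bar\xi,\bar\theta)-\sum_l\mathcal B_l[d_1(u,e),\dots,d_l(u,e)].$$
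We have $F(u,0)=\mathcal R_j(u)$. The terms with $l\ge2$ have zero derivative at the origin, so $\partial_eF(0,0)=H_j$. The derivative of $F$ has bounded $\omega$-Hölder constant on $2\mathcal X\times(\Theta-\bar\theta)$. Integrating it from $(u_j,0)$ to $(u_j,e)$ gives (4).

A product of at most $k$ independent variables with bounded means and variances $O(h)$ has variance $O(h)$. Finally, different windows use disjoint data. ∎

One *correction step* replaces $\bar\theta$ by

$$
\theta^+=\operatorname{proj}_\Theta\Big[\bar\theta+\Gamma^{-1}\frac1J\sum_{j\in\mathcal G}H_j^*\hat r_j\Big].\tag{5}
$$

When $\Gamma$ is invertible,

$$
|\theta^+-\theta_0|\le\|\Gamma^{-1}\|\,\Big|\frac1J\sum_{j\in\mathcal G}H_j^*(\hat r_j-H_je)\Big|.\tag{6}
$$

Starting at $\hat\theta_{\rm LS}$, perform $\lceil s/(2\alpha\omega)\rceil$ correction steps. Each uses all windows and a new state pilot. Call the result $\hat\theta_{\rm MC}$.

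**Theorem 14 (MC rate).** Under Assumptions 1–3,
$$\hat\theta_{\rm MC}=\theta_0+O_p(n^{-1/2}+h^{s/2}).$$

**Proof.** Suppose a step starts with $e=O_p(b)$, where $b=O(h^\alpha)$. Lemmas 9 and 10 give $\Gamma\succeq\kappa I/4$ with probability tending to one.

The average in (6) has conditional variance at most $Ch/J\le C/n$. By Taylor's theorem, $|\mathcal R_j(u)|\le C|u|^s$. Thus (4) and Lemma 10 show that its conditional mean is
$$O_p\big((b+\sqrt h)^s+b(b+\sqrt h)^\omega\big)=O_p(h^{s/2}+bh^{\alpha\omega}).$$
Hence
$$\theta^+-\theta_0=O_p(n^{-1/2}+h^{s/2}+bh^{\alpha\omega}).$$
This bound is again $O(h^\alpha)$, because $n^{-1/2}\le\sqrt h$. Start from Theorem 12 and iterate. ∎

## 8 Polynomial bias correction

If $n<h^{-s}$, Theorem 14 already gives the rate $n^{-1/2}$, and we set $\hat\theta_{\rm PC}=\hat\theta_{\rm MC}$. Assume now that $n\ge h^{-s}$, and take $\bar\theta=\hat\theta_{\rm MC}$.

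Then $e=O_p(h^{s/2})$ and $s/2\ge1/2+8\zeta$. So, with probability tending to one,

$$
|e|\le h^{1/2+4\zeta}.\tag{7}
$$

### 8.1 Pooling windows

Group the windows into *blocks* of $B=\lfloor c\ell\rfloor$ consecutive windows, and discard an incomplete last block. Choose the constant $c>0$ so that the exponential in Fact 7 is at most $h^{-\zeta}$ over a block.

Compute a state pilot at the start of each block, and propagate it through the block with parameter $\bar\theta$. Let $\check\xi_i$ be its value at $t_i$. Let $M_i$ be the Jacobian of $\check\xi_i$ with respect to the starting state. Within the block, define

$$
\Pi_{ji}=M_j\Big(\sum_lM_l^\top M_l\Big)^{-1}M_i^\top,\qquad\lambda_j=\operatorname{tr}\Pi_{jj}.
$$

The inverse exists because the first Jacobian is the identity. The block matrix $\Pi$ is an orthogonal projection of rank $\mathsf d$, and

$$
\sum_i\Pi_{ji}M_i=M_j,\qquad\sum_i|\Pi_{ji}|^2=\lambda_j,\qquad\sum_j\lambda_j=\mathsf d.\tag{8}
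$$

Let $\mathcal G$ consist of the windows with $\lambda_j\le\mathsf d/(\nu B)$. By (8), this excludes at most a fraction $\nu$ of each block. Since $T\ge h^{1-s}$, we have $B/J\to0$, and therefore $|\mathcal G|\ge(1-2\nu)J$.

Take two new folds. Split each into $N=2\lceil s\log_2(1/h)\rceil+1$ residue classes modulo $QN$, called *subfolds*. A subfold with cell $S_i$ in window $i$ gives the estimates

$$
w_i=\big(\partial_\xi\mu_{S_i}(\check\xi_i,\bar\theta)\big)^{-1}\big(\hat\xi_{S_i}-\mu_{S_i}(\check\xi_i,\bar\theta)\big),\qquad
\tilde\xi_j=\check\xi_j+\sum_i\Pi_{ji}w_i.
$$

Let $v_0$ be the true starting state of a block minus its pilot. Call the block *regular* if $|v_0|\le Ch^{1/2-\zeta}$. Under (7), Lemma 10 with $v=h^{-\zeta}$ shows that, for a suitable $C$, each block is regular with probability $1-O(h^{2s})$.

**Lemma 15 (Pooled estimates).** Condition on $\bar\theta$ and the starting pilots, and assume (7). If $j\in\mathcal G$ lies in a regular block, then its $2N$ estimates are independent, and each satisfies
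$$|\mathbb E\tilde\xi_j-\xi_j|\le Ch^{1/2+3\zeta},\qquad\mathbb E|\tilde\xi_j-\xi_j|^2\le C_1h.$$

**Proof.** The subfolds are disjoint, which gives independence. By Fact 7,
$$
\begin{aligned}
|\xi_i-\check\xi_i|&\le Ch^{-\zeta}(|v_0|+|e|)\le Ch^{1/2-2\zeta},\\
|\xi_i-\check\xi_i-M_iv_0|&\le Ch^{-\zeta}(|v_0|^{1+\omega}+|e|)\le Ch^{1/2+3\zeta}.
\end{aligned}
$$
Lemma 8 then gives
$$\mathbb Ew_i=\xi_i-\check\xi_i+O(|\xi_i-\check\xi_i|^{1+\omega}+|e|)=M_iv_0+O(h^{1/2+3\zeta}).$$
By (8) and the Cauchy–Schwarz inequality, the bias of $\tilde\xi_j$ is at most $C(1+\sqrt{B\lambda_j})h^{1/2+3\zeta}$.

Each cell has at least a constant times $1/(h\ell)$ points. So the $w_i$ are independent with variances at most $Ch\ell$, and $\tilde\xi_j$ has variance at most $Ch\ell\lambda_j$. Both claims follow from $\lambda_j\le\mathsf d/(\nu B)$. ∎

### 8.2 Estimating the remainder

Set $\rho=4\sqrt{C_1h}$ and $D=\lfloor\zeta\ell/\log8\rfloor$. Then $D\le N$ and $8^D\le h^{-\zeta}$. For each $j\in\mathcal G$, do the following.

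1. Let $\bar\xi_j$ be the coordinatewise median of the $N$ pooled estimates from the first fold, clipped to $\mathcal X$. With this pilot and $k$ further folds, form $H_j$, $\mathcal R_j$ and $\hat r_j$ as in §7.
2. Apply Fact 11 componentwise to $f_j(v)=\rho^{-s}\mathcal R_j(\rho v)$, obtaining a polynomial $P_j$ of degree at most $D$.
3. From $D$ pooled estimates of the second fold, form $Y_l=(\tilde\xi_{j,l}-\bar\xi_j)/\rho$ for $l=1,\dots,D$.
4. In $\rho^sP_j$, replace each monomial $v^{i_1}\cdots v^{i_l}$ by $Y_1^{i_1}\cdots Y_l^{i_l}$, where superscripts denote coordinates. Call the result $\tilde R_j$, and let $\hat R_j$ be its projection onto the unit ball.

Define $\hat\theta_{\rm PC}$ by (5), with $\hat r_j-\hat R_j$ in place of $\hat r_j$.

**Theorem 16 (PC rate).** Under Assumptions 1–3,
$$\hat\theta_{\rm PC}=\theta_0+O_p\bigg(n^{-1/2}+\Big(\frac{\sqrt h}{\log(1/h)}\Big)^s\bigg).$$

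**Proof.** We may assume $n\ge h^{-s}$ and work on the event (7). Let $\mathcal F$ be generated by all folds used up to the construction of the $\bar\xi_j$. Call $j\in\mathcal G$ *good* if its block is regular and $|u_j|_\infty\le\rho$. This event belongs to $\mathcal F$.

*Few windows are bad.* In a regular block, each pooled estimate misses $\xi_j$ by more than $\rho$ with probability at most $1/16$. The median can fail only if at least half of them do so. This has probability at most $2^N16^{-N/2}\le h^{2s}$.

Let $\pi_0J$ be the number of windows in $\mathcal G$ that are not good. Then $\pi_0=O_p(h^{2s})$. Lemma 9 gives $\Gamma\succeq\kappa I/4$ with probability tending to one.

*The correction on a good window.* By Lemma 13, $f_j$ has bounded $C^s$ norm on $[-1,1]^{\mathsf d}$, and $u_j/\rho$ lies in this cube. Given $\mathcal F$, the $Y_l$ are independent with means $u_j/\rho+O(h^{3\zeta})$. Each of their coordinates has $L^2$ norm at most $2$.

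Each substituted monomial thus has $L^2$ norm at most $2^D$. Its mean differs from the monomial's value at $u_j/\rho$ by at most $CD2^Dh^{3\zeta}$. Summing with Fact 11,

$$
\begin{aligned}
\big|\mathbb E[\tilde R_j\mid\mathcal F]-\mathcal R_j(u_j)\big|&\le C\rho^s(D^{-s}+D8^Dh^{3\zeta})\le C(\sqrt h/\ell)^s,\\
\mathbb E[|\tilde R_j|^2\mid\mathcal F]&\le C\rho^{2s}64^D\le Ch^{s-2\zeta}.
\end{aligned}
$$

Projection changes the mean by at most $\mathbb E[|\tilde R_j|^2\mid\mathcal F]$. Since $s-2\zeta>s/2$, both final bounds also hold for $\hat R_j$.

*Bias.* Use (6) with $\hat r_j-\hat R_j$ in place of $\hat r_j$. On a bad window, the summand has bounded conditional mean. By (4), the conditional mean of the average is therefore at most
$$C\big((\sqrt h/\ell)^s+|e|h^{\omega/2}+\pi_0\big)=O_p\big((\sqrt h/\ell)^s\big),$$
where we used $e=O_p(h^{s/2})$.

*Fluctuation.* The $\hat r_j$ contribute conditional variance $O(1/n)$. The $\hat R_j$ from different blocks are conditionally independent. Applying Cauchy–Schwarz within each block, they contribute at most
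$$\frac{CB}{J^2}\sum_{j\in\mathcal G}\mathbb E[|\hat R_j|^2\mid\mathcal F]\le\frac{CB}J(h^{s-2\zeta}+\pi_0).$$
Because $s-2\zeta>1$, this is $O_p(h/J)=O_p(1/n)$. ∎

## 9 A lower bound

**Theorem 17 (Lower bound).** Let $m\mathsf d_x\ge2$ and $\mathsf d_\phi\ge3$. Suppose that $K$ is sufficiently large and $\kappa$ sufficiently small, in terms of $s,m,\mathsf d_x,\mathsf d_\phi$. There is $c>0$ with the following property.

For all small $h$ and all $n\ge1/h$, there is a function $\phi$ satisfying Assumption 1 such that every estimator obeys

$$
\sup\ \mathbb P\bigg(|\hat\theta-\theta_0|\ge c\Big[n^{-1/2}+\Big(\frac{\sqrt h}{\log n}\Big)^s\Big]\bigg)\ge\frac14.
$$

The supremum is over parameters and solutions satisfying Assumptions 2 and 3, with standard Gaussian noise.

The proof is in Appendix C. Its trajectories have bounded time derivatives of every order, uniformly in $(n,h)$. Thus neither additional time regularity of $x$ nor knowledge of the noise law removes the floor.

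**Corollary 18 (Minimax rate).** Under the conditions of Theorem 17, the following hold as $h\to0$.

(a) If $1/h\le n\le h^{-A}$ for a fixed $A$, the minimax rate in probability is
$$n^{-1/2}+\big(\sqrt h/\log(1/h)\big)^s.$$

(b) Along any sequence with $n\ge1/h$, an estimator with uniform error $O_p(n^{-1/2})$ exists if and only if
$$T=O\big(h^{1-s}\log^{2s}(1/h)\big).$$

**Proof.** In (a), we have $\ell\le\log n\le A\ell$, so Theorems 16 and 17 match. Sufficiency in (b) follows from Theorem 16.

For necessity, Theorem 17 forces $nh^s=O(\log^{2s}n)=O(\sqrt n)$. Hence $n=O(h^{-2s})$ and $\log n=O(\ell)$. Substituting back gives $nh^s=O(\ell^{2s})$. ∎

## 10 Example: van der Pol oscillator

For the van der Pol oscillator, [1] uses $m=2$ and $p=6$. With these values, the bound (1) is no better than $n^{-1/3}$ on a fixed horizon, and its floor is no better than $h^{12/23}$. Theorem 16, with the same three derivatives of $\phi$, gives $n^{-1/2}$ up to horizons of order $h^{-2}\log^6(1/h)$.

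The features here are polynomial, so any $s$ may be used. For bounded, persistently exciting trajectories, Theorem 14 with $s=A+1$ gives $n^{-1/2}$ whenever $T\le h^{-A}$, for any fixed $A>0$. The same holds for the Lorenz system.

## 11 Conclusion

The smoothness of the features determines how long a record can be used at the parametric rate. The order of the equation affects only the constants in our upper bound.

Some cases remain open. The lower bound does not cover $m=\mathsf d_x=1$ or $\mathsf d_\phi\le2$. For superpolynomial $n$, the two floors differ by the factor $(\log n/\log(1/h))^s$. The hard features depend on time and on $(n,h)$, so a particular fixed system may have a lower floor. Our results concern rates: sample splitting is costly in the constants, and we make no claim about efficiency or finite-sample performance.

## Appendix A. Related work

### A.1 Identification

The closest works are [1], from which we take the model and the use of interleaved samples, and [2]. The latter proves finite-sample moment bounds for Lipschitz features and sub-Gaussian noise. We do not treat merely Lipschitz features.

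Fixed-horizon results are due to Brunel [3], Gugushvili and Klaassen [4], and Dattner and Klaassen [5]. Assigning an initial state to each window is multiple shooting [6]. Schötz and Siebel [7] prove lower bounds for estimating an unknown vector field, whereas our features are known. The instrumental variables method of [8] addresses process noise.

### A.2 Bias

The window states are incidental parameters in the sense of Neyman and Scott [9]. Lemma 13 is a form of higher-order Neyman orthogonality, developed for likelihood and moment models in [10,11]. Estimating Taylor terms by products of independent estimates is established in functional estimation [12,13]. The median device goes back to [14].

Polynomial approximation for upper bounds, paired with moment matching for lower bounds, comes from Lepski, Nemirovski and Spokoiny [15]; see also Cai and Low [16].

### A.3 Deterministic dynamics

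In our problem the nuisance states are linked by one differential equation. The pooling in §8.1 exploits this link, and the lower bound must respect it.

The construction in Appendix C is a variant of the baker's map. It is motivated by the fact that finitely smooth systems can carry entropy at arbitrarily small scales, known from Misiurewicz [17] and quantified by Yomdin [18].

## Appendix B. Proofs of the statistical primitives

**Proof of Fact 7.** This is the standard theorem on dependence on initial data and parameters [19, Ch. V]. Each derivative of order $r\le k$ solves a linear variational equation with bounded coefficient matrix. Its forcing is polynomial in $\theta$, in derivatives of $\phi$ of order at most $r$, and in derivatives of $\Xi$ of orders $1,\dots,r-1$.

Induction and Grönwall's inequality bound the derivatives. The same argument for the difference of two solutions gives the Hölder bound. The last claim follows from $\partial_\theta\Xi(t_0)=0$. ∎

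**Proof of Lemma 8.** Rescale the window to $(0,1]$. The normalized Gram matrix of $1,v,\dots,v^m$ over the cell is within $O(1/|S|)$ of the Hilbert matrix, so its inverse is bounded.

Let $\mathcal D_r$ be the linear filter returning the $r$th derivative of the fit at $t_j$. Its weights are therefore at most $C\tau^{-r}/|S|$ in absolute value. This proves (a).

Let $\mathcal I$ denote $m$-fold integration from $t_j$, and put $f(t;\xi,\theta)=\theta^\top\phi(\Xi(t;\xi,\theta),t)$. The noiseless output is $\mathcal If$ plus the polynomial of degree $m-1$ with initial derivatives $\xi$. The filters are exact on polynomials of degree at most $m$, so
$$\mu_S-\xi=(\mathcal D_r\mathcal If)_{r<m},\qquad g_S=\mathcal D_m\mathcal If,\qquad\mathcal D_m\mathcal I1=1.$$
Moreover, $|\mathcal D_r\mathcal If|\le C\tau^{m-r}\sup_t|f|$. By Fact 7, $f(t;\cdot,\cdot)$ has bounded $C^s$ norm. This proves (b).

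For $\xi\in\mathcal X$, both $|\Xi-\xi|$ and $\|\partial_\theta\Xi\|$ are $O(\tau)$ on the window. Hence
$$f=\theta^\top\phi(\xi,t_j)+O(\tau),\qquad(\partial_\theta f)e=e^\top\phi(\xi,t_j)+O(\tau|e|).$$
Applying $\mathcal D_m\mathcal I$ gives (c). ∎

**Proof of Lemma 9.** The first two bounds follow from Lemma 8(b). The function $t\mapsto\phi(\xi(t),t)$ is bounded and Lipschitz. Since $T\ge1$, comparison with a Riemann sum gives
$$\frac1J\sum_j\phi_j\phi_j^\top\succeq(\kappa-C\tau)I.$$
Deleting at most $2\nu J$ windows lowers this bound by at most $C\nu$. By Lemma 8(b,c), $|H_je-e^\top\phi_j|\le C(\tau+|u_j|)|e|$. Therefore
$$\Gamma\succeq\Big(\kappa-C\tau-C\nu-\frac CJ\sum_{j\in\mathcal G}|u_j|\Big)I.$$
The constants do not depend on $\tau$ or $\nu$, so it suffices to choose both small. ∎

**Proof of Lemma 10.** By Lemma 9, the iteration is a contraction of $\mathbb R^{\mathsf d}$ with constant $1/2$. Its fixed point $\xi^\circ$ satisfies $\mu_S(\xi^\circ,\bar\theta)=\hat\xi_S$. By Lemma 8(b), $|\xi^\circ-\hat\xi_S|\le C$, so the final iterate is within $Ch$ of $\xi^\circ$. Also,
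$$|\xi^\circ-\xi_j|\le2|\hat\xi_S-\mu_S(\xi_j,\bar\theta)|\le2|\hat\xi_S-\mathbb E\hat\xi_S|+C|e|.$$

By Chebyshev's inequality, each final iterate has error above $C(|e|+v\sqrt h)$ with probability at most $Cv^{-2}$. A coordinate of the median can exceed this error only if $q+1$ of the independent iterates do. Clipping does not increase the error. This proves the tail bound, and integration gives the moments. ∎

**Proof of Fact 11.** The approximation bound is the multivariate Jackson theorem [20, Ch. 5]. A linear construction substitutes $v^i=\cos\vartheta_i$ and applies a Jackson operator of degree at most $\lfloor D/\mathsf d\rfloor$ in each variable.

Expand $P$ in products of Chebyshev polynomials. There are at most $(D+1)^{\mathsf d}$ terms, with coefficients bounded by $2^{\mathsf d}\sup|P|$. By the three-term recurrence, the monomial coefficients of each product have absolute sum at most $3^D$. Finally, $(D+1)^{\mathsf d}3^D\le C4^D$. ∎

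## Appendix C. Proof of Theorem 17

We use Le Cam's argument. Suppose two parameters are at distance $\Delta$, and each carries a prior on admissible solutions. If the resulting laws of the data are within total variation distance $1/2$, then every estimator has error at least $\Delta/2$ with probability at least $1/4$ at one of those solutions.

Write $\gamma_i(t)=\cos(2\pi it)$ for $i\ge1$.

If $n\le h^{-s}$, the term $n^{-1/2}$ dominates. Take $\phi=(\gamma_1,\dots,\gamma_{\mathsf d_\phi})$. Let the $(1,1)$ entry of $\theta_0$ be $\vartheta\in\{0,n^{-1/2}\}$, and let the other entries vanish. Take $x^1=\vartheta(2\pi)^{-m}\cos(2\pi t-m\pi/2)$, with the other coordinates zero. The assumptions hold, and the two mean vectors are within distance $1$. Their Gaussian laws are thus within total variation distance $1/2$.

Now let $n>h^{-s}$, so that $T>n^{1-1/s}$. For a small constant $c_1>0$, put

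$$
W=\lceil\log_2(2n)\rceil,\qquad L=\lceil s\log n\rceil,\qquad\eta=e^{-L},\qquad\delta=\frac{c_1\sqrt h}{\log n}.
$$

For small $h$, we have $\delta\ge1/n$, $\eta\le\delta^s$, $\delta W\le C\sqrt h$ and $T\ge4L$. Also $\eta W\to0$.

### C.1 A system that shifts digits

Fix a smooth, nonnegative, $1$-periodic function $\beta$ that vanishes near the integers and has $\int_0^1\beta=1$. Divide time into *epochs* $[4Lj,4L(j+1))$, each consisting of four *phases* of length $L$. Let $\beta_r$ equal $\beta$ in phase $r$ of every epoch and zero elsewhere.

Assign a digit $a_j\in\{0,\dots,W\}$ to each epoch that meets $[0,T]$, and set $a_j=0$ for all other integers $j$. In epoch $j$, let $v=(v^1,v^2)$ solve

$$
\begin{aligned}
\dot v^1&=-L^{-1}\beta_3v^2+\beta_4v^1,\\
\dot v^2&=L^{-1}\beta_1\eta\delta a_j+(\beta_2-2\beta_4)v^2.
\end{aligned}\tag{9}
$$

Define
$$U_j=\sum_{i\ge0}\eta^ia_{j-i},\qquad V_j=\sum_{i\ge0}\eta^iU_{j+i}=\frac1{1-\eta^2}\sum_i\eta^{|i-j|}a_i,$$
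and start at $v(0)=\delta(V_0,0)$. We have $U_j=a_j+\eta U_{j-1}$ and $V_j=U_j+\eta V_{j+1}$. So the four phases of epoch $j$ move $v/\delta$ through

$$
(V_j,\eta^2U_{j-1})\to(V_j,\eta U_j)\to(V_j,U_j)\to(\eta V_{j+1},U_j)\to(V_{j+1},\eta^2U_j).
$$

Each coordinate is monotone within a phase, and the solution is linear in the digits. Consequently

$$
v(t)=\delta\sum_ia_i\psi_i(t),\qquad|\psi_i(t)|\le C\eta^{\max(|i-j|-1,\,0)}\quad\text{in epoch }j,\tag{10}
$$

where the $\psi_i$ do not depend on the digits. In particular, $|v|\le C\delta W$. Throughout phase 1 of epoch $j$, we have $v^1/\delta=a_j+O(\eta W)$.

### C.2 Embedding it in the model

Call a function of time *tame* if it and each of its derivatives are bounded uniformly in $(n,h)$. Write (9) as $\dot v=A(t)v+\eta\delta a_jb(t)$. Then $A$ and $b$ are tame, and $b$ is supported inside phase 1.

Set $\tilde x=P_0(t)v$, where $P_0$ is chosen as follows.

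- If $\mathsf d_x\ge2$, let $P_0v=(v^1,v^2,0,\dots,0)$.
- If $\mathsf d_x=1$, and hence $m\ge2$, let $P_0=(\cos\Omega t,\sin\Omega t)$ for a constant $\Omega\ge1+\sup\|A\|$.

Differentiation gives $\tilde x^{(r)}=P_rv+\eta\delta a_jb_r$, where
$$P_{r+1}=\dot P_r+P_rA,\qquad b_{r+1}=\dot b_r+P_rb,\qquad b_0=0.$$
These coefficients are tame, and each $b_r$ is supported inside phase 1.

The matrix obtained by stacking $P_0,\dots,P_{m-1}$ has a tame left inverse $\Lambda(t)$. This is immediate when $\mathsf d_x\ge2$. When $\mathsf d_x=1$, it holds because the rows $P_0,P_1$ have determinant at least $\Omega-\|A\|\ge1$.

Let $\tilde\xi$ be the state of $\tilde x$. Then $\Lambda\tilde\xi=v+\eta\delta a_j\tilde b$, and so

$$
\tilde x^{(m)}=P_m\Lambda\tilde\xi+\eta\delta a_jf,\qquad f=b_m-P_m\tilde b,\tag{11}
$$

where $\tilde b$ and $f$ are tame and supported inside phase 1. Let $\sigma(\tilde\xi,t)$ be the first coordinate of $\Lambda(t)\tilde\xi$. In phase 1 of epoch $j$,
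$$|\sigma/\delta-a_j|\le C\eta W\le\tfrac14.$$
The digit can therefore be read from the state whenever it is needed.

Choose a smooth $\chi$ with $\chi(w+1)=\chi(w)+1$ and $\chi(w)=0$ for $|w|\le1/4$. Put $\operatorname{par}(w)=\sin^2(\pi\chi(w)/2)$. Within distance $1/4$ of an integer, these functions return that integer and its parity. Let $\Upsilon$ be a fixed smooth, compactly supported function equal to one on the unit ball. With $\mathbf e_1$ the first coordinate vector, define

$$
F(\tilde\xi,t)=\Upsilon(\tilde\xi)\Big[P_m\Lambda\tilde\xi+\eta\delta\,\chi(\sigma/\delta)f-\delta^s\beta_1\operatorname{par}(\sigma/\delta)\,\mathbf e_1\Big].
$$

This function does not depend on the digits. Along the trajectory, $|\tilde\xi|=O(\sqrt h)$, so $\Upsilon=1$. By (11), $F=\tilde x^{(m)}$ if all assigned digits are even, and $F=\tilde x^{(m)}-\delta^s\beta_1\mathbf e_1$ if all are odd.

Let $x_*$ be the periodic, mean-zero function with $x_*^{(m)}=(\gamma_1,\gamma_2,0,\dots,0)$, and let $\xi_*$ be its state. Define the features and the parameters $\theta(\vartheta)$ by

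$$
\phi(\xi,t)=\big(\gamma_1+F^1(\xi-\xi_*,t),\ \gamma_2+F^2(\xi-\xi_*,t),\ \beta_1,\ \gamma_4,\dots,\gamma_{\mathsf d_\phi}\big),
$$
$$
\theta(\vartheta)^\top\phi=(\phi^1+\vartheta\phi^3,\ \phi^2,\ 0,\dots,0).
$$

If $\mathsf d_x=1$, set $F^2=0$ and keep only the first coordinate of $x_*$ and of $\theta(\vartheta)^\top\phi$.

Then $x=x_*+\tilde x$ solves (2) with parameter $\theta(0)$ for every even digit sequence, and with parameter $\theta(\delta^s)$ for every odd digit sequence.

### C.3 Checking the assumptions

For a fixed smooth periodic function $G$, the $C^s$ norm of $\delta^sG(\cdot/\delta)$ is bounded uniformly in $\delta\le1$. The functions $\operatorname{par}(w)$ and $\chi(w)-w$ are periodic, and $\eta\delta\le\delta^s$. On the support of $\Upsilon$, the function $\sigma$ and its derivatives are bounded.

Hence $\phi$ has bounded $C^s$ norm jointly in $(\xi,t)$, which gives Assumption 1. Assumption 2 follows from (10).

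Along each trajectory,
$$\phi=(\gamma_1,\gamma_2,\beta_1,\gamma_4,\dots)+O(\sqrt h).$$
The functions $\gamma_1,\gamma_2,\beta,\gamma_4,\dots$ are linearly independent on $[0,1]$, because a nonzero trigonometric polynomial cannot vanish on an interval. Each unit interval of phase 1 therefore contributes the same positive definite Gram matrix, up to $O(\sqrt h)$. These intervals cover at least one eighth of $[0,T]$. This gives Assumption 3.

### C.4 Hiding the parity

Under the first prior, draw the digits independently with probabilities $2^{1-W}\binom Wa$ on the even integers $a\in[0,W]$. Under the second prior, use the same formula on the odd integers.

Subtract the known samples of $x_*$. Under both priors, the data are then
$$\delta\sum_ia_i\Psi_i+\text{standard Gaussian noise},$$
where $\Psi_i$ is the vector of samples of $P_0\psi_i$. By (10), $|\Psi_i|^2\le CL/h$. Choose $c_1$ so that $\delta^2|\Psi_i|^2\le1/W$.

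Change the laws of the digits from even to odd one at a time. When changing digit $i$, condition on the others. There is nothing to prove if $\Psi_i=0$. Otherwise, only the projection onto $\Psi_i$ depends on $a_i$, and it is equivalent to observing
$$a_i+\mathcal N(0,\varsigma^2),\qquad\varsigma^2=(\delta|\Psi_i|)^{-2}\ge W.$$

Let $\varphi_\varsigma$ be the density of this Gaussian. The change in total variation is at most

$$
2^{-W}\Big\|\sum_{a=0}^W(-1)^a\binom Wa\varphi_\varsigma(\cdot-a)\Big\|_{L^1}
\le2^{-W}\big\|\varphi_\varsigma^{(W)}\big\|_{L^1}
\le2^{-W}\frac{\sqrt{W!}}{\varsigma^W}\le2^{-W}.
$$

The first inequality writes a $W$th difference as an average of translates of the $W$th derivative. The second uses the second moment $W!$ of the $W$th Hermite polynomial.

There are at most $n$ digits, so the two laws of the data are within total variation distance $n2^{-W}\le1/2$. Their parameters differ by $\delta^s=c_1^s(\sqrt h/\log n)^s$.

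The two-point construction at the start of this appendix gives the separation $n^{-1/2}$ for every $n\ge1/h$. Choosing whichever construction has the larger separation completes the proof. ∎
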